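# Learning DNF Formulas from Random Examples in Smoothed Polynomial Time under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai, Samorodnitsky and Teng (2009) showed that DNF formulas can be learned from random examples in polynomial time when the inputs follow a randomly perturbed product distribution. Their method needs independence twice: (i) to read the effect of a set of variables from its correlation with the label; (ii) to rebuild the formula from these effects in an explicit orthogonal basis.

We remove the independence assumption. An adversary chooses any distribution on the Boolean cube and any DNF formula. Each input then receives Gaussian noise of constant variance with a slightly random mean, and the formula is applied to the signs. We give an algorithm that learns the formula from the noisy inputs and their labels in time polynomial in the dimension, the formula size, the inverse accuracy and the inverse failure probability. It makes no queries and does not know or estimate the distribution. The result extends to arbitrary distributions on the solid cube when features are also dropped at small random rates.

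## 1 Introduction

Whether formulas in disjunctive normal form (DNF) can be learned efficiently has been a central question of learning theory since Valiant (1984). For worst-case input distributions, Klivans and Servedio (2004) obtained running time $2^{\tilde O(n^{1/3})}$ for polynomial-size formulas in $n$ variables. Polynomial time is impossible under average-case hardness assumptions (Daniely and Shalev-Shwartz, 2016; Daniely and Vardi, 2021). Vardi (2026) recently proved conditional hardness even for juntas and decision trees.

Positive results have relied on restricting the distribution. Under the uniform distribution, Verbeurgt (1990) learned $s$-term formulas to error $\varepsilon$ in time $n^{O(\log(s/\varepsilon))}$. With membership queries, Jackson (1997) achieved polynomial time for bounded product distributions, and Heidari and Khardon (2025) extended this to a class of tree-structured Bayesian networks. Chandrasekaran et al. (2026) and Feng et al. (2026) obtained quasi-polynomial time from random examples for high-temperature graphical models.

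Smoothed analysis (Spielman and Teng, 2004) asks instead whether hard instances survive a random perturbation. Blum and Dunagan (2002) applied it to the perceptron, and Daniely, Srebro and Vardi (2023) showed that some neural network learning problems remain hard after smoothing. For product distributions with randomly perturbed biases, Kalai and Teng (2008) learned decision trees of logarithmic depth in polynomial time. Kalai, Samorodnitsky and Teng (2009) did the same for DNF, and Feldman (2012) simplified their algorithm. Chandrasekaran and Klivans (2025) went beyond product distributions, learning logarithmic juntas under Markov random fields with perturbed external fields. These results on Boolean formulas restrict the distribution before perturbing it. They leave open whether perturbation alone can make DNF learnable in polynomial time.

We prove that it can. The unperturbed distribution is arbitrary and unknown, and it may be chosen together with the formula. To our knowledge, the best published bound that applies to our model is the quasi-polynomial one given by Verbeurgt's method.

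There are two obstacles. The first is confounding: an irrelevant variable can be strongly correlated with the label. We estimate what would happen if a set of variables were overwritten, using signed weights that balance every possible unperturbed input at once. In one dimension, this is the idea behind the noise-induced randomization of Eckles et al. (2025). We need it in logarithmically many dimensions at polynomial cost. We then locate the large effects by the level-wise search of Kalai and Teng (2008) and Kalai, Samorodnitsky and Teng (2009).

The second obstacle is to turn these effects into a classifier. The effects are correlations with functions of the hidden unperturbed input. Those functions cannot be evaluated, so they cannot be added to a hypothesis as in Feldman (2012). We instead learn a sparse matrix and classify by a least squares problem, in the manner of a span program (Karchmer and Wigderson, 1993; Reichardt, 2009). The hidden input is needed only in the proof, where it supplies a good solution of this problem at most negative examples. The matrix is trained by sparse projected updates, as in Gopalan, Kalai and Klivans (2008).

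Section 2 describes the model and the two-step algorithm. Section 3 states the main theorem and the guarantees for the first step, and Section 4 treats the second step. Section 5 concludes. The proofs are in the Appendix.

## 2 Method

Let $W$ be the unperturbed input. It has an arbitrary distribution $D$ on $\mathcal W^n$, where $\mathcal W\subseteq[-1,1]$. Let $f:\{-1,1\}^n\to\{0,1\}$ be a DNF with at most $s$ terms.

After $D$ and $f$ are fixed, independent parameters $\theta_i=(b_i,r_i)\in[-1,1]\times[0,1]$, $i=1,\dots,n$, are drawn once. The learner observes independent copies of $(X,Y)$, where
$$
X_i=\zeta_iW_i+b_i+\sigma G_i,\qquad Z_i=\operatorname{sgn}(X_i),\qquad Y=f(Z).\tag{1}
$$
Here $G_i\sim N(0,1)$ and $\zeta_i\sim\mathrm{Bernoulli}(1-r_i)$ are independent of each other, across coordinates, and of $W$. The noise level $\sigma>0$ is a known constant. We call $b_i$ the offset and $r_i$ the dropout rate. The learner is not given $D$, $W$ or $\theta$.

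Given $W$, the signs are independent and $\Pr(Z_i=1\mid W)=\pi(W_i,\theta_i)$, where
$$
\pi(w,\theta_i)=(1-r_i)\Phi\{(w+b_i)/\sigma\}+r_i\Phi(b_i/\sigma)
$$
and $\Phi$ is the standard normal distribution function. This propensity score lies in $[\eta,1-\eta]$, with $\eta=\Phi(-2/\sigma)$. It depends on the hidden input, and we never estimate it. We impose one condition, which concerns only the perturbation. We use the convention $0^{-\alpha}=\infty$.

**Condition 2.1.** There are known constants $\alpha\in(0,1]$ and $C_0\ge1$ such that, for every $i$, every real $a$ and every finite signed measure $\nu$ on $\mathcal W$,
$$
\mathrm E_{\theta_i}\Big|a+\int\pi(w,\theta_i)\,\nu(dw)\Big|^{-\alpha}\le C_0\max\{|a|,|a+\nu(\mathcal W)|\}^{-\alpha}.
$$

In the main case, $\mathcal W=\{-1,1\}$, there is no dropout, and the offsets are uniform on a small interval. Section 3.2 records that the condition holds in this case.

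### 2.1 Notation and parameters

A literal $\ell=(i,v)$ is the requirement $z_i=v$, and $\bar\ell=(i,-v)$ is its negation. A term $U$ is a set of literals on distinct variables, which form the set $\operatorname{var}(U)$. Let $\mathcal T_j$ be the set of terms with at most $j$ literals, including the empty term. Write $U\subseteq z$ if $z$ satisfies $U$, and let $z^U$ be $z$ overwritten so as to satisfy $U$.

Put $g=1-f$ and define
$$
I(V)=\mathrm E\,g(Z^V),\qquad \nabla_Ug(z)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}g(z^V),\qquad \Delta(U)=\mathrm E\,\nabla_Ug(Z).
$$
We call $\Delta(U)$ the contrast of $U$. Expectations and probabilities are for fixed $\theta$ unless they carry the subscript $\theta$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_1$ is the sum of the absolute entries.

Given $\varepsilon,\delta\in(0,1/2)$, set
$$
\kappa=\frac\eta2,\qquad k=\Big\lceil\frac1\eta\log\frac{16s}{\varepsilon}\Big\rceil,\qquad K=\kappa^{-k},\qquad L=s4^k,
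$$
$$
\beta=\frac{\varepsilon}{2^{k+6}K},\qquad \lambda=\frac{\varepsilon\beta^2}{16K},\qquad \tau=\frac{\varepsilon\lambda\beta^2}{1024},
$$
$$
\gamma=\frac{\tau(\kappa/2)^k}{2L^2},\qquad \gamma_0=\Big\{\frac{\delta\gamma^3}{4}\Big(\frac{\kappa^3}{6C_0}\Big)^{2k}\Big\}^{1/\alpha}.
$$
We call a quantity *polynomial* if it is at most $\{s/(\varepsilon\delta)\}^C$, where $C$ depends only on $\sigma$, $\alpha$ and $C_0$. The parameters above, their reciprocals, and $2^k$ are all polynomial. Running time counts operations on real numbers, including evaluations of elementary functions.

### 2.2 Estimating the contrasts

Proposition 3.1 below provides weights $\Psi_V$ such that $(1-Y)\Psi_V(X)$ estimates $I(V)$ with bias at most $\gamma_0/(8\cdot4^k)$. For $U\in\mathcal T_{2k}$, let $\tilde\Delta(U)$ be the sample mean of
$$
(1-Y)\sum_{V\subseteq U}(-1)^{|U\setminus V|}\Psi_V(X).\tag{2}
$$
One sample is used for all $U$. Its size is $\log(2n)$ times a sufficiently large polynomial.

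Start with $\mathcal L_0=\{\emptyset\}$. For $j<2k$, form all terms obtained by adding one literal to a member of $\mathcal L_j$, and let $\mathcal L_{j+1}$ consist of those with $|\tilde\Delta(U)|\ge\gamma_0/2$. Set $\hat\Delta=\tilde\Delta$ on $\mathcal L=\bigcup_j\mathcal L_j$ and $\hat\Delta=0$ elsewhere.

### 2.3 Fitting the classifier

For $R\in\{-1,0,1\}^n$, define
$$
\xi_{(i,v)}=\kappa^{-1}1\{R_i=v\}-1,\qquad \xi_U=\prod_{\ell\in U}\xi_\ell.
$$
These functions satisfy
$$
\xi_\ell^2=(\kappa^{-1}-2)\xi_\ell+\kappa^{-1}-1,\qquad \xi_\ell\xi_{\bar\ell}=-\xi_\ell-\xi_{\bar\ell}-1.
$$
For $U,V\in\mathcal T_k$, applying these identities to each shared variable gives explicit coefficients $a_{UV}(J)$ with
$$
\xi_U\xi_V=\sum_{J\in\mathcal T_{2k}}a_{UV}(J)\xi_J,\qquad \sum_J|a_{UV}(J)|\le(2/\kappa)^k.\tag{3}
$$
Define two matrices indexed by $\mathcal T_k$:
$$
\Sigma_{UV}=\sum_Ja_{UV}(J)\Delta(J),\qquad \hat\Sigma_{UV}=\sum_Ja_{UV}(J)\hat\Delta(J).
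$$
If $a_{UV}(J)\ne0$, then $\operatorname{var}(V)\subseteq\operatorname{var}(U)\cup\operatorname{var}(J)$. Given $U$ and $J$, there are therefore at most $27^k$ possible $V$. Hence the nonzero entries in any row of $\hat\Sigma$ can be listed from $\hat\Delta$, and the row has $\ell_1$ norm at most $(54/\kappa)^k\|\hat\Delta\|_1$.

Let $e\in\mathbb R^{\mathcal T_k}$ be the unit vector at the empty term. Let $\Pi_z$ be the projection that keeps the coordinates $U\subseteq z$. For a matrix $M$ indexed by $\mathcal T_k$, define
$$
S_M(z)=\min_{c}\Big\{2^{k+2}\|\Pi_zc-e\|^2+\lambda\|c\|^2+\frac{64}{\lambda}\|Mc\|^2\Big\},\qquad f_M(z)=1\{S_M(z)>1\}.\tag{4}
$$
The minimizer $c_M(z)$ is supported on the empty term and the nonzero columns of $M$. When $M$ is sparse, (4) is thus a small ridge regression.

Put
$$
\Gamma=\lambda^{-1}+L(54/\kappa)^k\|\hat\Delta\|_1,\qquad N_0=\lceil8L^2\Gamma^2/\tau^2\rceil+1,\qquad m=\lceil128\varepsilon^{-2}\log(8N_0/\delta)\rceil.
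$$
Starting from $M=0$, perform at most $N_0$ rounds of the following.

1. If $\operatorname{tr}(M\hat\Sigma M^T)>\tau$, set $H=-M\hat\Sigma$ and go to item 3.
2. Otherwise draw $m$ new examples. Call an example *missed* if $Y=1$ and $f_M(Z)=0$. If fewer than $\varepsilon m/2$ are missed, stop and return $\hat f=f_M$. If not, let $H$ be the average of $c_M(Z)c_M(Z)^T$ over the missed examples.
3. Project $M+\tau H/(2\Gamma^2)$ onto the ball $\{\|\cdot\|_1\le L\}$ in Frobenius norm. Round every entry toward zero to a multiple of $\vartheta=\tau^2/(16L\Gamma^2)$. The result is the new $M$.

Only nonzero entries are stored.

## 3 Non-asymptotic guarantees

Theorem 1 is the main result. Section 3.2 gives perturbations that satisfy its condition, and Section 3.3 analyzes the estimated contrasts.

### 3.1 Polynomial-time learnability

**Theorem 1.** *Assume Condition 2.1. There is a constant $C$, depending only on $\sigma$, $\alpha$ and $C_0$, such that the following holds for every distribution $D$ on $\mathcal W^n$ and every DNF $f$ with at most $s$ terms. With probability at least $1-\delta$ over $\theta$ and the examples, the algorithm returns a classifier $\hat f$, and*

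*(a) $\Pr\{\hat f(Z)\ne f(Z)\}\le\varepsilon$ for a new example from (1);*

*(b) it uses at most $\{s/(\varepsilon\delta)\}^C\log(2n)$ examples and $\{s/(\varepsilon\delta)\}^C\,n\log(2n)$ operations, and $\hat f$ can be evaluated within the same time bound.*

**Remark 3.1.** No independence, mixing or graphical structure is assumed of $D$. It need not be efficiently samplable, and it may depend on $f$. The terms of $f$ may have any width. The magnitudes $|X_i|$ are used only in training, since $\hat f$ reads only the signs.

**Remark 3.2.** Removing either the noise or the offset brings back a classical problem. Take $\mathcal W=\{-1,1\}$ with no dropout. If $\sigma=0$ and $|b_i|<1$, then $Z=W$ and the task is worst-case DNF learning. If $b=0$ and $D$ is uniform, then the magnitudes are independent of $Z$ and the task is DNF learning from uniform random examples.

### 3.2 The perturbation

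Fix any $\sigma>0$ and $\rho\in(0,1)$. The following examples are verified in Appendix A.

**Example 1.** Let $\mathcal W$ be a fixed finite set, let $r_i=0$, and let $b_i$ be uniform on $[-\rho,\rho]$. Then Condition 2.1 holds with $\alpha=1/(2|\mathcal W|)$. In particular, Theorem 1 applies to every distribution on the Boolean cube, with $X=W+b+\sigma G$. Each sign then differs from the unperturbed bit with probability at most $\Phi\{-(1-\rho)/\sigma\}$, which can be an arbitrarily small constant.

**Example 2.** Let $\mathcal W=[-1,1]$. Let $b_i$ and $r_i$ be independent and uniform on $[-\rho,\rho]$ and $[0,\rho]$, respectively. Then Condition 2.1 holds with $\alpha=1/2$, and Theorem 1 applies to every distribution on $[-1,1]^n$.

### 3.3 The contrasts

If $W$ and $\theta$ were known, $I(V)$ could be estimated with the inverse propensity weight $1\{V\subseteq Z\}/\Pr(V\subseteq Z\mid W)$. The next result gives an observable substitute.

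**Proposition 3.1.** *For every term $V$ and $t\in(0,1/2)$ there is an explicit function $\Psi_V$, depending only on $V$, $t$ and $\sigma$, such that*
$$
|\mathrm E\{(1-Y)\Psi_V(X)\}-I(V)|\le t
$$
*for all $D$, $f$ and $\theta$. Its supremum norm and evaluation time are at most $(2^{|V|}/t)^C$, where $C$ depends only on $\sigma$.*

**Remark 3.3.** We need $|V|$ and $\log(1/t)$ to be of the same order. Bounding a product of one-dimensional weights, each of accuracy about $t$, would lose a superpolynomial factor. We avoid this by expanding the product in a series and truncating by total order.

The randomness of $\theta$ is used only in the next result. It says that all subterms of a term with a large contrast have detectable contrasts.

**Proposition 3.2.** *Under Condition 2.1, with probability at least $1-\delta/4$ over $\theta$, every pair $V\subseteq U\in\mathcal T_{2k}$ with $|\Delta(U)|>\gamma$ satisfies $|\Delta(V)|\ge\gamma_0$.*

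**Theorem 2.** *Under Condition 2.1, with probability at least $1-\delta/2$,*
$$
\max_{U\in\mathcal T_{2k}}|\hat\Delta(U)-\Delta(U)|\le\gamma,\tag{5}
$$
*the quantities $|\mathcal L|$ and $\|\hat\Delta\|_1$ are polynomial, and the first step takes $n\log(2n)$ times a polynomial number of operations.*

## 4 Evaluation of the classifier

The results of this section hold for every fixed $\theta$. They use only that the signs are conditionally independent given $W$, with probabilities in $[\eta,1-\eta]$.

**Proposition 4.1.** *Every matrix $M$ with $\operatorname{tr}(M\Sigma M^T)\le2\tau$ satisfies*
$$
\Pr\{f(Z)=0,\ f_M(Z)=1\}\le\varepsilon/4.
$$

**Remark 4.1.** For a typical negative example, the proof constructs a vector $c$ that makes the objective in (4) small. This vector depends on $W$, $\theta$ and $f$. The learner does not have to find it, because the minimizer in (4) does at least as well. This is why no model of the distribution is needed.

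**Theorem 3.** *Suppose that (5) holds and that $|\mathcal L|$ and $\|\hat\Delta\|_1$ are polynomial. With probability at least $1-\delta/2$, the second step returns a classifier with error at most $\varepsilon$. It uses polynomially many examples and at most $n$ times a polynomial number of operations. The final matrix has polynomially many nonzero entries.*

**Remark 4.2.** Each short term of $f$ yields a null vector of $\Sigma$. The proof shows that every update moves $M$ closer to the sum of the outer products of these vectors. The algorithm need not identify any term, and its output is not a DNF.

## 5 Conclusion

We have shown that a constant amount of random perturbation makes DNF formulas learnable from random examples in polynomial time, whatever the original distribution. Gaussian noise makes the effects of overwriting variables estimable, and the random parameters make the large effects easy to find. These effects, together with positive examples, suffice to build a classifier.

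The exponent of the polynomial grows quickly as $\sigma$ decreases, and we have not optimized it. Two nearby cases are not covered. One is a learner that sees only the signs during training. The other is a continuous unperturbed distribution with offsets but no dropout. Theorem 3 applies in both, so in each case it would suffice to obtain a sparse estimate satisfying (5).

## Appendix A. Technical conditions

### A.1 Verification of Example 1

Let $q=|\mathcal W|$ and $F(b)=a+\sum_w\nu_w\Phi\{(w+b)/\sigma\}$. By homogeneity, assume $|a|+\sum_w|\nu_w|=1$. The maximum in Condition 2.1 is then at most one, so it suffices to bound $\mathrm E|F(b_i)|^{-1/(2q)}$ uniformly.

Up to a positive constant,
$$
F'(b)=e^{-b^2/(2\sigma^2)}\sum_w\nu_we^{-w^2/(2\sigma^2)}e^{-wb/\sigma^2}.
$$
If $F,F',\dots,F^{(q)}$ all vanished at one point, the Vandermonde determinant would give $\nu=0$, and then $a=0$. By compactness, there is $c>0$ such that $\max_{0\le j\le q}|F^{(j)}(b)|\ge2c$ for all normalized $(a,\nu)$ and all $|b|\le\rho$. The derivatives up to order $q+1$ are uniformly bounded. We can therefore split $[-\rho,\rho]$ into a bounded number of closed intervals, on each of which $|F^{(j)}|\ge c$ for one fixed $j\le q$.

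Fix such an interval and $t<\min(c,1)$. Let $\mu$ be the measure of $\{|F|\le t\}$ within the interval. If $j=0$, then $\mu=0$. If $j\ge1$ and $\mu>0$, this set contains $j+1$ points at mutual distance at least $\mu/(2j)$. The divided difference of $F$ at these points has absolute value at least $c/j!$ and at most $(j+1)t(2j/\mu)^j$. Thus $\mu=O(t^{1/q})$.

It follows that $\Pr\{|F(b_i)|\le t\}=O(t^{1/q})$ uniformly, which bounds the required moment. ∎

### A.2 Verification of Example 2

Let $A$ be a random variable in $[0,1]$ with density at most $d_0$. Let $u$ be affine with $\max\{|u(0)|,|u(1)|\}=1$. If its slope is below $1/2$ in absolute value, then $|u|\ge1/2$ on $[0,1]$. Otherwise $\Pr\{|u(A)|\le t\}\le4d_0t$. By homogeneity, every affine $u$ satisfies
$$
\mathrm E|u(A)|^{-1/2}\le C(d_0)\max\{|u(0)|,|u(1)|\}^{-1/2}.
$$

The expression inside the absolute value in Condition 2.1 is affine in $r_i$. Its value at $r_i=1$ is $a+\nu(\mathcal W)\Phi(b_i/\sigma)$. Apply the inequality first with $A=r_i$, given $b_i$, and then with $A=\Phi(b_i/\sigma)$. Both variables have bounded densities, so the condition follows. ∎

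## Appendix B. Proof of Proposition 3.1

Take $\Psi_\emptyset=1$, and assume $d=|V|\ge1$. Let $G$ be standard normal with density $\varphi$, and put $A=2/\sigma$. Constants in this proof depend only on $A$.

*Step 1: one dimension.* The orthonormal Legendre polynomials on $[0,1]$ are
$$
P_l(u)=\sqrt{2l+1}\sum_{a=0}^l(-1)^{l+a}\binom la\binom{l+a}{a}u^a.
$$
They satisfy $|P_l|\le\sqrt{2l+1}$ on $[0,1]$, and their absolute coefficients sum to at most $\sqrt{2l+1}\,8^l$. Define
$$
p_j=\sum_{l\le j}\mathrm E\{P_l(G)\}P_l,\qquad \phi_j(u)=1\{0<u\le1\}\,p_j(u)/\varphi(u).
$$
By orthonormality, $\int_0^1p_jq=\mathrm E\,q(G)$ for every polynomial $q$ of degree at most $j$. Since $\mathrm E|G|^a\le(2^aa!)^{1/2}$,
$$
\sup_{[0,1]}|p_j|\le(j+1)(2j+1)12^j\sqrt{j!}.
$$

For $|\mu|\le A$,
$$
\mathrm E\,\phi_j(\mu+G)-1=e^{-\mu^2/2}\Big\{\int_0^1p_j(u)e^{\mu u}\,du-\mathrm E\,e^{\mu G}\Big\}.
$$
The Taylor polynomial of $e^{\mu u}$ of degree $j$ cancels inside the braces. The absolute value is therefore at most
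$$
\sup_{[0,1]}|p_j|\,\frac{e^AA^{j+1}}{(j+1)!}+\sum_{a>j}\frac{(\sqrt2A)^a}{\sqrt{a!}}.
$$
Using $a!\ge j!\,(a-j)!$ in the sum, we obtain a constant $C_1>1$ such that
$$
\|\phi_j\|_\infty\le C_1^{j+1}\sqrt{j!},\qquad \sup_{|\mu|\le A}|\mathrm E\,\phi_j(\mu+G)-1|\le\epsilon_j:=C_1^{j+1}/\sqrt{j!}.
$$

*Step 2: a geometric series.* For an integer $a\ge0$, let $j(a)$ be the least $j$ with $\epsilon_j\le4^{-a}$. Then $j(a)\ge1$ and $j(a)=O(a+1)$. For all $j\ge1$,
$$
\|\phi_j\|_\infty\,\epsilon_{j-1}^2\le jC_1^{3j+1}/\sqrt{j!}\le C_2.
$$
As $\epsilon_{j(a)-1}>4^{-a}$, we get $\|\phi_{j(a)}\|_\infty\le C_216^a$.

Put $\psi_0=\phi_{j(0)}$ and $\psi_a=\phi_{j(a)}-\phi_{j(a-1)}$ for $a\ge1$. For $|\mu|\le A$,
$$
\|\psi_a\|_\infty\le2C_216^a,\qquad |\mathrm E\,\psi_a(\mu+G)|\le5\cdot4^{-a},\qquad \sum_{a\ge0}\mathrm E\,\psi_a(\mu+G)=1.
$$

*Step 3: several dimensions.* Let $N=\lceil\log_2(10^d/t)\rceil$ and
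$$
\Psi(u)=\sum_{a_1+\dots+a_d\le N}\ \prod_{i=1}^d\psi_{a_i}(u_i).
$$
Suppose the $u_i$ are independent normal variables with unit variance and means in $[-A,A]$. The expectations of all the products, without the truncation, sum to one. Hence
$$
|\mathrm E\,\Psi(u)-1|\le5^d\sum_{a_1+\dots+a_d>N}4^{-(a_1+\dots+a_d)}\le10^d2^{-N}\le t.\tag{6}
$$
There are at most $2^{N+d}$ summands, each bounded by $(2C_2)^d16^N$. This gives the bounds on the norm and the evaluation time.

Define $\Psi_V(X)=\Psi\{(vX_i/\sigma)_{(i,v)\in V}\}$. It vanishes unless $V\subseteq Z$, so $(1-Y)\Psi_V(X)=g(Z^V)\Psi_V(X)$. Given $(W,\zeta)$, the two factors on the right depend on disjoint coordinates and are independent. The first lies in $[0,1]$, and (6) applies to the second. Taking expectations proves the claim. ∎

## Appendix C. An auxiliary experiment

The remaining proofs use the following construction. Draw $W\sim D$. Given $W$, carry out these steps independently for each coordinate $i$.

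1. Draw independent signs $\tilde Z_i$ and $Z_i'$, each equal to $1$ with probability $\pi(W_i,\theta_i)$. Independently draw $B_i\sim\mathrm{Bernoulli}(\kappa)$.
2. If $B_i=1$, set $Z_i=R_i=\tilde Z_i$.
3. If $B_i=0$, set $Z_i=Z_i'$. If also $Z_i'=-\tilde Z_i$, set $R_i=Z_i'$ with probability
$$
\frac{\kappa}{(1-\kappa)\Pr(Z_i'=-\tilde Z_i\mid W,\tilde Z_i)}.
$$
In all remaining cases set $R_i=0$.

The displayed ratio is at most $\kappa/\{(1-\kappa)\eta\}\le1$. Both $(W,Z)$ and $(W,\tilde Z)$ have the law of $(W,Z)$ in (1). We have $Z_i=R_i$ whenever $R_i\ne0$, and $R_i=\tilde Z_i$ exactly when $B_i=1$. Given $(W,\tilde Z)$, the $R_i$ are independent and take each of the values $\pm1$ with probability $\kappa$. Thus $R$ is independent of $(W,\tilde Z)$.

From now on, $\xi_U$ is evaluated at this $R$, and $\xi=(\xi_U)_{U\in\mathcal T_k}$.

**Lemma 1.**

*(a) We have $\mathrm E\,\xi_U=1\{U=\emptyset\}$. For every square-integrable random variable $F$ and every $j$,*
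$$
\sum_{U\in\mathcal T_j}\{\mathrm E(F\xi_U)\}^2\le\kappa^{-j}\,\mathrm EF^2.
$$
*Both statements also hold conditionally on $W$ or on $(W,\tilde Z)$.*

*(b) We have $\mathrm E\{g(Z)\xi_U\mid W\}=\mathrm E\{\nabla_Ug(Z)\mid W\}$. Consequently $\Delta(U)=\mathrm E\{g(Z)\xi_U\}$ and $\Sigma=\mathrm E\{g(Z)\xi\xi^T\}$.*

*(c) Let $T\in\mathcal T_k$ be a term of $f$, and let $u_T\in\mathbb R^{\mathcal T_k}$ be the indicator vector of the subsets of $T$. Then $\Sigma u_T=0$.*

*Proof.* (a) Each $\xi_\ell$ has mean zero, and different coordinates are independent. The Gram matrix of $(\xi_\ell,\xi_{\bar\ell})$ has diagonal entries $\kappa^{-1}-1$ and off-diagonal entries $-1$, so its operator norm is $\kappa^{-1}$.

The Gram matrix of $(\xi_U)_{U\in\mathcal T_j}$ is block diagonal, with one block for each set of variables. Each block is a tensor product of at most $j$ of these $2\times2$ matrices, so the operator norm is at most $\kappa^{-j}$. With $v_U=\mathrm E(F\xi_U)$, the Cauchy–Schwarz inequality gives
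$$
\|v\|^2=\mathrm E\Big(F\sum_Uv_U\xi_U\Big)\le(\mathrm EF^2)^{1/2}\kappa^{-j/2}\|v\|.
$$
The stated conditioning does not change the law of $R$.

(b) On the event $V\subseteq R$ we have $Z=Z^V$. Given $W$, this event has probability $\kappa^{|V|}$ and is independent of $g(Z^V)$. Hence
$$
\mathrm E\{g(Z)\kappa^{-|V|}1(V\subseteq R)\mid W\}=\mathrm E\{g(Z^V)\mid W\}.
$$
Now expand $\xi_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\kappa^{-|V|}1(V\subseteq R)$. The formula for $\Sigma$ follows from (3).

(c) We have $\xi^Tu_T=\prod_{\ell\in T}(1+\xi_\ell)=\kappa^{-|T|}1(T\subseteq R)$. If $T\subseteq R$, then $T\subseteq Z$ and $g(Z)=0$. The claim follows from (b). ∎

## Appendix D. Proof of Proposition 3.2

Write $d=2k$. As in Kalai, Samorodnitsky and Teng (2009), we combine anti-concentration with a sum-of-squares bound, so that the union bound does not depend on $n$.

*Step 1: anti-concentration.* For terms $V$ and $J$ on disjoint variables, put $\Delta(V,J)=\mathrm E\{(\nabla_Vg)(Z^J)\}$. This does not depend on $\theta_i$ for $i\in\operatorname{var}(J)$, and $\Delta(V,\emptyset)=\Delta(V)$.

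For $i\notin\operatorname{var}(V\cup J)$, let
$$
h_\pm(W)=\mathrm E\{(\nabla_Vg)(Z^{J\cup\{(i,\pm1)\}})\mid W\}.
$$
These functions do not depend on $\theta_i$. By conditional independence,
$$
\Delta(V,J)=\mathrm E\,h_-(W)+\mathrm E[\pi(W_i,\theta_i)\{h_+(W)-h_-(W)\}].
$$
This has the form in Condition 2.1, with $a=\mathrm Eh_-$ and $\nu(\cdot)=\mathrm E\{(h_+-h_-)1(W_i\in\cdot)\}$, so that $a+\nu(\mathcal W)=\mathrm Eh_+$. For either literal $\ell$ on variable $i$, we obtain
$$
\mathrm E_{\theta_i}|\Delta(V,J)|^{-\alpha}\le C_0|\Delta(V,J\cup\{\ell\})|^{-\alpha}.
$$
Starting from the empty term, add the literals of $J$ one at a time. Markov's inequality then gives
$$
\Pr\nolimits_\theta\{|\Delta(V)|<\gamma_0\mid\theta_i,\ i\notin\operatorname{var}(J)\}\le C_0^{|J|}\gamma_0^\alpha|\Delta(V,J)|^{-\alpha}.\tag{7}
$$

*Step 2: a summable upper bound.* Let $\bar U$ consist of the negations of the literals in $U$. If $z$ satisfies some literal of $U$, the summands of $\nabla_Ug(z)$ cancel in pairs. Therefore $\nabla_Ug(z)=1(\bar U\subseteq z)(\nabla_Ug)(z^{\bar U})$, and
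$$
\mathrm E\{\nabla_Ug(Z)\mid W\}=\Pr(\bar U\subseteq Z\mid W)\,q_U(W),\qquad q_U(W)=\mathrm E\{(\nabla_Ug)(Z^{\bar U})\mid W\}.
$$
Put $m_U=\mathrm E\,q_U(W)^2$. This does not depend on $\theta_i$ for $i\in\operatorname{var}(U)$. The probability in the last display lies in $[\eta^d,1]$. By Jensen's inequality and Lemma 1(a,b), for every $\theta$,
$$
\Delta(U)^2\le m_U,\qquad \sum_{U\in\mathcal T_d}m_U\le\eta^{-2d}\kappa^{-d}\le\kappa^{-3d}.\tag{8}
$$

*Step 3: the union bound.* Suppose that $V\subseteq U$, $|\Delta(U)|>\gamma$ and $|\Delta(V)|<\gamma_0$. Since
$$
\Delta(U)=\sum_{J\subseteq U\setminus V}(-1)^{|U\setminus V|-|J|}\Delta(V,J),
$$
some $J\subseteq U\setminus V$ satisfies
$$
m_U>\gamma^2,\qquad |\Delta(V,J)|>2^{-d}\gamma,\qquad |\Delta(V)|<\gamma_0.
$$
For a fixed triple $(U,V,J)$, the first two events do not depend on the parameters indexed by $\operatorname{var}(J)$. By (7) and Markov's inequality, all three hold with probability at most
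$$
\gamma^{-2}\,\mathrm E_\theta(m_U)\,C_0^d(2^d\gamma_0/\gamma)^\alpha.
$$
Each $U$ has at most $3^d$ pairs $(V,J)$. Summing with (8), and using $\alpha\le1$, bounds the total probability by
$$
(6C_0/\kappa^3)^d\gamma^{-3}\gamma_0^\alpha=\delta/4.\qquad∎
$$

## Appendix E. Proof of Theorem 2

By Proposition 3.1, the variable (2) is polynomially bounded, and its mean is within $\gamma_0/8$ of $\Delta(U)$. There are at most $(2n+1)^{2k}$ terms in $\mathcal T_{2k}$. By Hoeffding's inequality, a sample of size $\log(2n)$ times a polynomial ensures that
$$
\max_{U\in\mathcal T_{2k}}|\tilde\Delta(U)-\Delta(U)|\le\gamma_0/4
$$
with probability at least $1-\delta/4$. Assume this event and the event of Proposition 3.2.

If $|\Delta(U)|>\gamma$, then every $V\subseteq U$ has $|\tilde\Delta(V)|\ge3\gamma_0/4$. Induction on $|V|$ shows that all these terms enter $\mathcal L$. The error of $\hat\Delta$ is thus at most $\gamma$ outside $\mathcal L$ and at most $\gamma_0/4\le\gamma$ on $\mathcal L$. This proves (5).

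Every nonempty $U\in\mathcal L$ has $|\Delta(U)|\ge\gamma_0/4$. Lemma 1 gives $\sum_{U\in\mathcal T_{2k}}\Delta(U)^2\le\kappa^{-2k}$, so
$$
|\mathcal L|\le1+16\kappa^{-2k}\gamma_0^{-2},\qquad \|\hat\Delta\|_1\le(4^k+1)|\mathcal L|.
$$
The search computes at most $1+2n|\mathcal L|$ sample means, which gives the time bound. ∎

## Appendix F. Proof of Proposition 4.1

We use the experiment of Appendix C, with $\tilde Z$ as the point to be classified.

*Step 1: a conditional probability that is rarely small.* Let
$$
h=\mathrm E\{g(Z)\mid W,\tilde Z,B\},
$$
and let $\mathcal G$ be the $\sigma$-field generated by $W$, $B$ and the coordinates $\tilde Z_i$ with $B_i=1$. On those coordinates $Z$ agrees with $\tilde Z$. On the others, $Z$ and $\tilde Z$ are independent and identically distributed given $\mathcal G$. Therefore $h$ is $\mathcal G$-measurable and $h=\mathrm E\{g(\tilde Z)\mid\mathcal G\}$. It follows that
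$$
\mathrm E\{g(\tilde Z)1(h<\beta)\}=\mathrm E\{h\,1(h<\beta)\}\le\beta.\tag{9}
$$

*Step 2: a candidate for (4).* Define
$$
\omega=\frac{g(Z)}{\max(h,\beta)},\qquad c=\mathrm E(\omega\xi\mid W,\tilde Z).
$$
Since $0\le\omega\le1/\beta$, Lemma 1(a) gives
$$
\|c\|^2\le K/\beta^2.\tag{10}
$$
By Jensen's inequality and Lemma 1(b),
$$
\mathrm E\|Mc\|^2\le\beta^{-2}\,\mathrm E\{g(Z)\|M\xi\|^2\}=\beta^{-2}\operatorname{tr}(M\Sigma M^T)\le2\tau/\beta^2.\tag{11}
$$

If $U\subseteq\tilde Z$, then $\xi_U=\prod_{i\in\operatorname{var}(U)}(B_i/\kappa-1)$. Also $\mathrm E(\omega\mid W,\tilde Z,B)=\min(1,h/\beta)$ and $\mathrm E(\xi_U\mid W,\tilde Z)=e_U$. For such $U$ we therefore have
$$
c_U-e_U=\mathrm E[\{\min(1,h/\beta)-1\}\xi_U\mid W,\tilde Z].
$$
The quantity in braces has absolute value at most $1(h<\beta)$. Another application of Lemma 1(a) yields
$$
\|\Pi_{\tilde Z}c-e\|^2\le K\Pr(h<\beta\mid W,\tilde Z).\tag{12}
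$$

*Step 3: averaging.* Substitute $c$ into (4), multiply by $g(\tilde Z)$ and take expectations. By (9)–(12),
$$
\mathrm E\{g(\tilde Z)S_M(\tilde Z)\}\le2^{k+2}K\beta+\frac{\lambda K}{\beta^2}+\frac{128\tau}{\lambda\beta^2}=\frac\varepsilon{16}+\frac\varepsilon{16}+\frac\varepsilon8.
$$
At a false positive, $g(\tilde Z)S_M(\tilde Z)>1$. Markov's inequality completes the proof. ∎

## Appendix G. Proofs of Theorems 3 and 1

*Proof of Theorem 3.* Call a term of $f$ *short* if it has at most $k$ literals, and *long* otherwise. With $u_T$ as in Lemma 1(c), define
$$
M^\star=\sum_{T\text{ short}}u_Tu_T^T.
$$
This matrix is positive semidefinite and satisfies $\|M^\star\|_1\le L$ and $\Sigma M^\star=0$.

By (3) and (5), every entry of $\hat\Sigma-\Sigma$ has absolute value at most $(2/\kappa)^k\gamma=\tau/(2L^2)$. Hence
$$
|\operatorname{tr}\{M(\hat\Sigma-\Sigma)N^T\}|\le\tau/2\qquad\text{whenever }\|M\|_1,\|N\|_1\le L.\tag{13}
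$$
All iterates lie in this ball.

*Step 1: sampling errors.* The probability that $Z$ satisfies a long term is at most $s(1-\eta)^k\le\varepsilon/16$. In each round that draws a sample, consider the fraction of examples that satisfy a long term and the fraction that are missed.

Each sample is independent of the current $M$. By Hoeffding's inequality, all these fractions are within $\varepsilon/16$ of their conditional expectations, except with probability at most
$$
4N_0\exp(-m\varepsilon^2/128)\le\delta/2.
$$
Assume that they are.

*Step 2: every update points toward $M^\star$.* We claim that each direction $H$ satisfies
$$
\langle H,M^\star-M\rangle\ge\tau/2,\qquad \|H\|\le\Gamma.\tag{14}
$$

Suppose first that $H=-M\hat\Sigma$. By (13) and $\Sigma M^\star=0$,
$$
\langle H,M^\star-M\rangle=\operatorname{tr}(M\hat\Sigma M^T)-\operatorname{tr}(M\hat\Sigma M^\star)\ge\tau-\tau/2.
$$
The bound on the rows of $\hat\Sigma$ gives $\|H\|\le\|H\|_1\le L(54/\kappa)^k\|\hat\Delta\|_1\le\Gamma$.

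Suppose next that $H$ is an average over missed examples. Let $z$ be one of them and put $c=c_M(z)$. Each of the three summands in (4) is at most one, so
$$
\|cc^T\|=\|c\|^2\le1/\lambda,\qquad c^TMc\le\|c\|\,\|Mc\|\le1/8.
$$
If $z$ satisfies a short term $T$, then $\Pi_zu_T=u_T$ and $\|u_T\|\le2^{k/2}$. Thus
$$
u_T^Tc=1+u_T^T(\Pi_zc-e)\ge1-2^{k/2}2^{-(k+2)/2}=1/2,
$$
and $c^TM^\star c\ge1/4$. For every other missed example, $c^TM^\star c\ge0$.

At least $\varepsilon m/2$ examples are missed, and at most $\varepsilon m/8$ satisfy a long term. Every missed example is positive, so at least three quarters of them satisfy a short term. Consequently
$$
\langle H,M^\star-M\rangle\ge\frac3{16}-\frac18\ge\frac\tau2,\qquad \|H\|\le\frac1\lambda\le\Gamma.
$$
This proves (14).

*Step 3: termination.* By (14), adding $\tau H/(2\Gamma^2)$ decreases $\|M-M^\star\|^2$ by at least $\tau^2/(4\Gamma^2)$. Projection onto a convex set containing $M^\star$ does not increase this distance.

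Rounding does not increase $\|M\|$, and it changes $\langle M,M^\star\rangle$ by at most $\vartheta L$. It therefore increases the squared distance by at most $2\vartheta L=\tau^2/(8\Gamma^2)$.

Each full update thus gains at least $\tau^2/(8\Gamma^2)$. The initial squared distance is at most $L^2$, so the algorithm stops within $N_0$ rounds.

*Step 4: error and running time.* At termination, $\operatorname{tr}(M\hat\Sigma M^T)\le\tau$. By (13) and Proposition 4.1, the false positive probability is at most $\varepsilon/4$. By the stopping rule and Step 1, the false negative probability is at most $\varepsilon/2+\varepsilon/16$. The total is below $\varepsilon$.

The quantities $\Gamma$, $N_0$, $m$ and $1/\vartheta$ are polynomial. Every iterate has at most $L/\vartheta$ nonzero entries, and every row of $\hat\Sigma$ has at most $27^k|\mathcal L|$. Hence $M\hat\Sigma$ and the solutions of (4) can be computed in polynomially many operations. Projection onto the $\ell_1$ ball is soft thresholding, which creates no new nonzero entries and is computed by sorting. The stated bounds follow. ∎

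*Proof of Theorem 1.* By Theorem 2, the hypotheses of Theorem 3 hold with probability at least $1-\delta/2$. The second step uses new examples, so Theorem 3 applies conditionally on $\theta$ and the first sample. Adding the failure probabilities and the costs of the two steps gives the result. The classifier is evaluated by solving (4) for the final sparse matrix. ∎
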